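\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dP}{d_{\rm P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

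\title[Dimension-free nondegeneracy of the box distance]{Dimension-free nondegeneracy of the box distance via optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A transport plan of zero distortion between two metric measure spaces comes from an isomorphism. We prove two stable versions of this fact that are uniform in the dimension. For two fixed spaces with finite $2p$-th moments, $1\le p<\infty$, a plan of small distortion between their normalized $l^p$-powers is close to an isomorphism of the powers. Moreover, if the two spaces are not isomorphic, then the box distance between their $n$-th powers is bounded away from zero. In $\R^n$ with the Euclidean metric divided by $\sqrt n$, a plan of small distortion from an isotropic log-concave measure to any probability measure is close to a Euclidean isometry, with a universal H\"older bound.
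\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Gromov's metric measure geometry \cite{Gmv,Shioya} is largely concerned with spaces whose dimensions tend to infinity. It is therefore natural to ask what two spaces of high dimension must have in common when their box distance $\square$ is small.

Throughout, an \emph{mm-space} $X$ is a complete separable metric space $(X,d_X)$ with a Borel probability measure $m_X$. The set of transport plans between $\mu$ and $\nu$ is denoted by $\Pi(\mu,\nu)$. The \emph{distortions} of a nonempty set $S\subset X\times Y$ and of a plan $\pi\in\Pi(m_X,m_Y)$ are
\begin{align*}
\dis S&:=\sup\{|d_X(x,x')-d_Y(y,y')| \ ;\ (x,y),(x',y')\in S\},\\
\dis\pi&:=\inf_{S\text{ closed}}\max\{\dis S,1-\pi(S)\}.
\end{align*}
Nakajima \cite{Nkj} proved that $\square(X,Y)=\min_\pi\dis\pi$ and that a plan of zero distortion is induced by an mm-isomorphism. This gives the nondegeneracy of $\square$. For a fixed pair of spaces, compactness then shows that a plan of small distortion is close to an mm-isomorphism. Such an argument gives no control as the dimension grows. We obtain this control for two basic classes of high-dimensional spaces: Cartesian powers and isotropic log-concave measures.

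Fix $1\le p<\infty$. The \emph{normalized power} $X^n$ carries the measure $m_X^{\otimes n}$ and the metric
\[
d_{X^n}(x,x'):=\Bigl(\frac1n\sum_{i=1}^n d_X(x_i,x_i')^p\Bigr)^{1/p}.
\]
We say that $X$ has \emph{finite $2p$-th moment} if $\int d_X(o,\cdot)^{2p}\,dm_X<\infty$ for some $o\in X$.

\begin{thm}\label{thm:power}
Let $1\le p<\infty$, and let $X$ and $Y$ be mm-spaces with finite $2p$-th moments.
\begin{enumerate}
\item If $\inf_n\square(X^n,Y^n)=0$, then $X$ and $Y$ are mm-isomorphic.
\item For any $\ep>0$ there is $\delta=\delta(X,Y,p,\ep)>0$ with the following property. For every $n$ and every $\pi\in\Pi(m_{X^n},m_{Y^n})$ with $\dis\pi<\delta$, there is an mm-isomorphism $\Phi\colon X^n\to Y^n$ such that
\[
\int d_{Y^n}(\Phi(x),y)^p\,d\pi(x,y)<\ep.
\]
\end{enumerate}
\end{thm}

No compactness, curvature or dimension condition is imposed on the factors. Our proof gives no explicit value of $\delta$. If $X$ and $Y$ are finite sets with the discrete metric and $p=1$, then the powers are the Hamming spaces of two Bernoulli schemes. In this case (1) says that their geometry up to errors $o(1)$ determines the whole probability vector up to order, whereas covering numbers only give the entropy. If $X=Y$ is the Gaussian line and $p=2$, then every rotation occurs as $\Phi$. Hence (2) cannot be stated with permutations of coordinates alone.

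Of the three metrics on mm-spaces treated in \cite{Nkj}, only the box metric satisfies (1). Indeed, let $X$ and $Y$ be bounded. The observable distance between $X^n$ and $Y^n$ always tends to zero, by concentration of measure. The Eurandom distance tends to zero as soon as $d_X^p$ and $d_Y^p$ have the same mean, by the law of large numbers.

Our second theorem needs no product structure, and one of the two measures is arbitrary. A probability measure on $\R^n$ is \emph{isotropic log-concave} if it has a log-concave density, mean zero and identity covariance. The uniform measure on any convex body has this property after an affine change of variables.

\begin{thm}\label{thm:convex}
There is a universal constant $C$ with the following property. Equip $\R^n$ with the metric $|x-x'|/\sqrt n$. Let $\mu$ be an isotropic log-concave measure and $\nu$ any Borel probability measure on $\R^n$. If $\pi\in\Pi(\mu,\nu)$ satisfies $\dis\pi<\delta$, then there is a Euclidean isometry $\Phi$ of $\R^n$ such that
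\[
\pi\bigl(\{(x,y)\ ;\ |y-\Phi(x)|>\ep\sqrt n\}\bigr)\le\ep,\qquad \ep:=C\delta^{1/48}.
\]
\end{thm}

Log-concavity cannot be omitted (Example \ref{ex:JL}). We have not tried to optimize the exponent. The proof relies on the solution of the slicing problem by Klartag and Lehec \cite{KL} and on an estimate of Guan \cite{Guan}.

The results closest to Theorem \ref{thm:power} concern exact isomorphisms or a fixed number of factors. Evans and Molchanov \cite{EM} proved cancellation and unique prime factorization for $l^1$-products of mm-spaces. They use Laplace transforms of the distance matrix distribution. These do not give Theorem \ref{thm:power}, because the distance matrices of $X^n$ of any fixed size become deterministic as $n\to\infty$. Ishiki \cite{Ishiki} proved cancellation and uniqueness of roots for products of compact metric spaces. Kazukawa \cite{Kaz} studied the continuity of products, and Funano \cite{Funano} estimated the box distance between high-dimensional spaces such as spheres.

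Theorem \ref{thm:convex} is a stability theorem of Hyers--Ulam type. Almost isometries of bounded Euclidean sets are uniformly close to isometries, with constants depending on the dimension \cite{ATV}. M\'emoli \cite{Memoli} used this to compare intrinsic and extrinsic distances between Euclidean shapes. In the uniform norm the dependence on the dimension is unavoidable even for a ball, by Matou\v skov\'a \cite{Mat}. For positive results on balls and spheres, see \cite{Mat,Kalton} and \cite[Section 4]{Benj}. To our knowledge, no dimension-free statement was known for general isotropic convex bodies.

Both proofs start from the same observation. The distortion controls \emph{all} pairs of points of a large set, so it can be tested against any coupling of $\pi$ with itself. We test it against weakly correlated couplings. To first order in the correlation, only the linear part of $\pi$ is visible, which forces $\pi$ to be almost linear. A passage from almost linearity to rigidity also underlies the theorem of Friedgut, Kalai and Naor \cite{FKN}. For powers we linearize in Section \ref{sec:lin} and recover the factors in Sections \ref{sec:prime} and \ref{sec:power}. Section \ref{sec:convex} proves Theorem \ref{thm:convex} and is independent of those three sections.

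Section \ref{sec:app} has two applications. For spaces of uniformly bounded diameter, box convergence is equivalent to the box distance between their powers tending to zero along any one sequence of exponents. In the setting of Theorem \ref{thm:convex}, the box distance is H\"older equivalent to the Prohorov distance modulo isometries, with universal constants.

\section{Preliminaries}

An \emph{mm-isomorphism} is a measure-preserving isometry between the supports. When dealing with powers, we replace each space by the support of its measure. All function spaces are real.

\subsection{Transport plans}

\begin{thm}[Theorem 1.1 and the proofs of Lemmas 7.1 and 7.2 in \cite{Nkj}]\label{thm:Nkj}
For mm-spaces $X$ and $Y$ we have $\square(X,Y)=\min_{\pi\in\Pi(m_X,m_Y)}\dis\pi$. If $\pi\in\Pi(m_X,m_Y)$ and $\dis\supp\pi=0$, then $\pi=(\id,\Phi)_*m_X$ for an mm-isomorphism $\Phi$.
\end{thm}

The set $\Pi(m_X,m_Y)$ is weakly compact. Suppose that $\rho_k\to\rho$ weakly in this set, and let $f\in L^2(m_X)$ and $g\in L^2(m_Y)$. Then the integrals of $f(x)g(y)$ and of $e^{\sqrt{-1}(f(x)+g(y))}$ against $\rho_k$ converge to those against $\rho$. Since the marginals are fixed, this follows by approximating $f$ and $g$ by bounded continuous functions. We use this fact freely.

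\begin{dfn}[Self-coupling]
A \emph{self-coupling} of a probability measure $\pi$ is an element of $\Pi(\pi,\pi)$. Variables on the second copy are marked with a prime.
\end{dfn}

\begin{lem}\label{lem:self}
Let $\pi$ be a probability measure on $Z$ and let $0<\delta\le1$. Let $u,v\ge0$ be measurable functions on $Z\times Z$ such that $|u-v|\le\delta$ on $S\times S$, where $\pi(S)\ge1-\delta$. If a self-coupling $\gamma$ of $\pi$ satisfies $\|u^p+v^p\|_{L^2(\gamma)}\le L$, then
\[
\int|u^p-v^p|\,d\gamma\le p(1+L)\delta+L\sqrt{2\delta}.
\]
\end{lem}
\begin{proof}
On $S\times S$ we have $|u^p-v^p|\le p\delta(1+u^p+v^p)$. The complement has $\gamma$-measure at most $2\delta$, and there we use the Cauchy--Schwarz inequality.
\end{proof}

We write $\Ent(\gamma|\sigma):=\int\log(d\gamma/d\sigma)\,d\gamma$ for the relative entropy. For bounded measurable $F$ it satisfies
\begin{equation}\label{eq:entropy}
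\int F\,d\gamma\le\Ent(\gamma|\sigma)+\log\int e^F\,d\sigma.
\end{equation}

\subsection{The centered kernel}

In this subsection, $X$ and $Y$ have finite $2p$-th moments. For $p=2$, the following kernel is a multiple of that of classical multidimensional scaling (cf.\ \cite{ABK}).

\begin{dfn}[Centered kernel]
Put $c(x):=\int d_X(x,\cdot)^p\,dm_X$ and
\[
k_X(x,x'):=d_X(x,x')^p-c(x)-c(x')+\int c\,dm_X.
\]
Let $K_X$ be the integral operator on $L^2(m_X)$ with kernel $k_X$. For $\lambda\ne0$ put $H_X^\lambda:=\ker(K_X-\lambda)$, and let $H_X:=\bigoplus_{\lambda\neq0}H_X^\lambda$ be the closed orthogonal sum. By an \emph{eigenfunction} we mean an element of some $H_X^\lambda$.
\end{dfn}

The kernel is continuous and symmetric, and it has mean zero in each variable. It satisfies
\begin{gather}
|k_X(x,x')|\le C(1+d_X(o,x)^p+d_X(o,x')^p),\label{eq:growth}\\
d_X(x,x')^p=k_X(x,x')-\tfrac12k_X(x,x)-\tfrac12k_X(x',x').\label{eq:recover}
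\end{gather}
Thus $K_X$ is a self-adjoint Hilbert--Schmidt operator, and each $H_X^\lambda$ is a finite-dimensional space of functions of mean zero.

By dominated convergence, $x\mapsto k_X(x,\cdot)\in L^2(m_X)$ is continuous. Hence $K_Xf$ is continuous for every $f\in L^2(m_X)$. In particular, eigenfunctions are continuous and each $k_X(x,\cdot)$ is orthogonal to $\ker K_X$. If all eigenfunctions agree at $x$ and $x'$, then $k_X(x,\cdot)=k_X(x',\cdot)$, so $x=x'$ by \eqref{eq:recover}. That is, \emph{the eigenfunctions separate points}.

\begin{lem}\label{lem:unitary}
Let $U\colon H_Y\to H_X$ be a linear isometry with $UH_Y^\lambda=H_X^\lambda$ for all $\lambda\neq0$. Suppose that $Uf$ and $f$ have the same law for every $f\in H_Y$. Then there is an mm-isomorphism $\Phi\colon X\to Y$ such that $Uf=f\circ\Phi$ for all $f\in H_Y$.
\end{lem}
\begin{proof}
Let $(e_q)$ be an orthonormal eigenbasis of $H_Y$, with eigenvalues $\lambda_q$. The map $\Psi:=(e_q)_q$ is a continuous injection of $Y$ into a countable product of lines. It is therefore a Borel isomorphism onto a Borel set. By the Cram\'er--Wold theorem, $(Ue_q)_q$ has law $\Psi_*m_Y$. So $\Phi:=\Psi^{-1}\circ(Ue_q)_q$ is defined a.e., and it satisfies $\Phi_*m_X=m_Y$ and $e_q\circ\Phi=Ue_q$. Consequently
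\[
k_Y\circ(\Phi\times\Phi)=\sum_q\lambda_q\,Ue_q\otimes Ue_q=k_X\quad\text{a.e.}
\]
Put $\pi:=(\id,\Phi)_*m_X$. By continuity, $k_X(x,x')=k_Y(y,y')$ on $\supp\pi\times\supp\pi$. Now \eqref{eq:recover} gives $\dis\supp\pi=0$, and Theorem \ref{thm:Nkj} applies.
\end{proof}

\section{Linearization via self-couplings}\label{sec:lin}

Let $X$ and $Y$ have finite $2p$-th moments. On $(X^n\times Y^n)^2$ we put
\[
a:=\sum_{i=1}^nk_X(x_i,x_i')=nk_{X^n}(x,x'),\qquad b:=\sum_{j=1}^nk_Y(y_j,y_j')=nk_{Y^n}(y,y').
\]
By itself, small distortion bounds $a-b$ only by a small multiple of $n$. The aim of this section is to improve the bound to a small multiple of $\sqrt n$, which is the order of $a$ and $b$ themselves.

\begin{prop}\label{prop:lin}
For any $\eta>0$ there is $\delta=\delta(X,Y,p,\eta)>0$ such that, for every $n$ and every $\pi\in\Pi(m_{X^n},m_{Y^n})$ with $\dis\pi<\delta$,
\[
\|a-b\|_{L^2(\pi\otimes\pi)}^2\le\eta n.
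\]
\end{prop}
\begin{proof}
Fix $\theta\in(0,1)$. Choose kernels $h$ on $X\times X$ and $l$ on $Y\times Y$, each a finite sum of tensor products of bounded functions of mean zero, such that
\[
\|k_X-h\|_2\le\theta,\qquad\|k_Y-l\|_2\le\theta.
\]
Put $r:=k_Y-l$. A hat denotes summation over the coordinates. For example, $\hat h:=\sum_ih(x_i,x_i')$ and $b=\hat l+\hat r$. Constants $C$ depend only on $X$, $Y$ and $p$. Terms $o(t)$ may depend also on $\theta$, $h$ and $l$, but are uniform in $n$ and $\pi$.

For $0<t<(1+\|h\|_\infty)^{-1}$, the measure
\[
\gamma:=\prod_{i=1}^n(1+th(x_i,x_i'))\cdot\pi\otimes\pi
\]
is a self-coupling of $\pi$. By the definition of the centered kernel,
\[
\frac1n\int a\,d\gamma=\int d_{X^n}^p\,d\gamma-\int d_{X^n}^p\,d(\pi\otimes\pi),
\]
and likewise for $b$. By the moment assumption, $d_{X^n}^p+d_{Y^n}^p$ has $L^2$-norm at most $C$ under every self-coupling. For $\delta\le1$, Lemma \ref{lem:self} therefore yields
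\begin{equation}\label{eq:lin1}
\frac1n\int b\,d\gamma+C\sqrt\delta\ge\frac1n\int a\,d\gamma=t\ip{k_X}{h}\ge t\|k_X\|_2^2-Ct\theta.
\end{equation}

We first bound the contribution of $\hat l$. The density of $\gamma$ is $1+t\hat h+\omega$, where
\[
\omega:=\sum_{|I|\ge2}t^{|I|}\prod_{i\in I}h(x_i,x_i').
\]
For $I\subset\{1,\dots,n\}$, let $L_I\subset L^2(\pi)$ consist of the functions of $(x_i)_{i\in I}$ that have mean zero in each of these variables. The spaces $L_I$ are mutually orthogonal. As an integral operator, the $I$-th term of $\omega$ preserves $L_I$, vanishes on $L_I^\perp$, and has norm at most $(t\|h\|_2)^{|I|}$. So the operator with kernel $\omega$ has norm at most $Ct^2$. Since $\hat l$ is a sum of $O(n)$ tensor products of uniformly bounded functions, we get
\begin{equation}\label{eq:lin2}
\frac1n\int\hat l\,d\gamma=\frac tn\ip{\hat h}{\hat l}+o(t)\le\frac tn\ip ab+Ct\theta+o(t).
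\end{equation}
Here the inner products are those of $L^2(\pi\otimes\pi)$, and we used $\|a-\hat h\|_2,\|b-\hat l\|_2\le\theta\sqrt n$.

We next bound the contribution of $\hat r$. Put $s:=t/\theta$ and $r_s:=r1_{\{|r|\le1/s\}}$. By \eqref{eq:growth}, there is $w\in L^2(m_Y)$ with $|r(y,y')|\le\max\{w(y),w(y')\}$. For every self-coupling $\sigma$ of $m_Y$,
\begin{equation}\label{eq:tail}
\int|r-r_s|\,d\sigma\le2s\int_{\{w>1/s\}}w^2\,dm_Y=o(t).
\end{equation}
We also have
\[
\Ent(\gamma|\pi\otimes\pi)=n\int(1+th)\log(1+th)\,dm_X^{\otimes2}\le nt^2\|h\|_2^2.
\]
Under $\pi\otimes\pi$ the pairs $(y_j,y_j')$ are independent. We apply \eqref{eq:entropy} to $s\hat r_s$, and then use \eqref{eq:tail} and $e^z\le1+z+z^2$ for $|z|\le1$. This gives
\[
\frac sn\int\hat r_s\,d\gamma\le Ct^2+\log\int e^{sr_s}\,dm_Y^{\otimes2}\le Ct^2+s\cdot o(t)+s^2\theta^2.
\]
Dividing by $s$ and using \eqref{eq:tail} again, we obtain
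\begin{equation}\label{eq:lin3}
\frac1n\int\hat r\,d\gamma\le Ct\theta+o(t).
\end{equation}

Since $\|a\|_2^2=n\|k_X\|_2^2$, the estimates \eqref{eq:lin1}, \eqref{eq:lin2} and \eqref{eq:lin3} imply
\[
\frac1n\bigl(\|a\|_2^2-\ip ab\bigr)\le C\theta+\frac{o(t)}t+\frac{C\sqrt\delta}t.
\]
Choosing $\theta$, then $t$, and then $\delta$ small makes the right-hand side at most $\eta/2$. Adding the same inequality with $X$ and $Y$ exchanged proves the proposition.
\end{proof}

\section{Prime decomposition via independence}\label{sec:prime}

Here we decompose $H_X$ into independent pieces and show that the non-Gaussian pieces are canonical. This is a graded, infinite-dimensional form of the Darmois--Skitovich theorem and of the uniqueness of independent subspace decompositions (cf.\ \cite{GO,GT}). We include proofs. For a random variable $f$, put $\varphi(f):=\E e^{\sqrt{-1}f}$.

\begin{dfn}[Graded space, factor, prime]
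A \emph{graded space} is a closed subspace $H$ of $L^2$ of a probability space, consisting of functions of mean zero, with an orthogonal decomposition $H=\bigoplus_{\lambda\ne0}H^\lambda$. We require each $H^\lambda$ to be finite-dimensional and at most countably many to be nonzero.

A closed subspace $V\subset H$ is a \emph{factor} if $V=\bigoplus V^\lambda$, where $V^\lambda:=V\cap H^\lambda$, and if $V$ and $V^\perp:=H\ominus V$ generate independent $\sigma$-algebras. A \emph{prime} is a minimal nonzero factor. A subspace is \emph{Gaussian} if all its elements are Gaussian.
\end{dfn}

If $P$ is the orthogonal projection onto $V$, then the independence condition is equivalent to
\begin{equation}\label{eq:split}
\varphi(f)=\varphi(Pf)\,\varphi(f-Pf)\quad\text{for all }f\in H.
\end{equation}
It follows that a subspace of a factor $V$ is a factor of $V$ if and only if it is a factor of $H$.

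We need the following form of the central limit theorem. Let $E\subset H$ be finite-dimensional. Then $\log\varphi(f)=-\|f\|^2/2+o(\|f\|^2)$ as $f\to0$ in $E$. Hence, along any sequence of finite families $(f_i)$ in $E$,
\begin{equation}\label{eq:clt}
\max_i\|f_i\|\to0,\quad\sum_i\|f_i\|^2\to\sigma^2\quad\Longrightarrow\quad\prod_i\varphi(f_i)\to e^{-\sigma^2/2}.
\end{equation}

\begin{lem}\label{lem:meet}
Any intersection of factors is a factor.
\end{lem}
\begin{proof}
An intersection of factors is invariant under the projections onto the spaces $H^\lambda$, so only independence has to be checked. Let $V$ and $W$ be factors with projections $P$ and $Q$. Take $f\in V\cap W$ and $g\perp V\cap W$. Repeated use of \eqref{eq:split} gives
\[
\varphi(f+g)=\varphi(f+(QP)^mg)\,c_m(g),
\]
where $c_m(g)$ does not depend on $f$. By von Neumann's theorem on alternating projections, $(QP)^mg\to0$. The case $f=0$ shows that $c_m(g)\to\varphi(g)$. So $\varphi(f+g)=\varphi(f)\varphi(g)$.

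For an arbitrary family, the projections onto the finite intersections form a decreasing net. It converges strongly, and \eqref{eq:split} passes to the limit.
\end{proof}

\begin{lem}\label{lem:exist}
Every graded space is an orthogonal sum of mutually independent primes.
\end{lem}
\begin{proof}
We first show that every nonzero factor $W$ contains a prime. Choose $\lambda$ with $W^\lambda\ne0$. Choose a factor $W_0\subset W$ for which $\dim W_0^\lambda$ is positive and minimal. Let $V$ be the intersection of all factors containing $W_0^\lambda$. If $V$ is an orthogonal sum of two factors, then one of them contains $W_0^\lambda$ by minimality, and so it equals $V$. Thus $V$ is a prime.

Now take a maximal orthogonal family of primes. The orthogonal complement of its sum is a factor by Lemma \ref{lem:meet}, so it is zero. Mutual independence follows from \eqref{eq:split} by induction.
\end{proof}

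\begin{lem}\label{lem:dich}
Let $V$ be a non-Gaussian prime and $W$ a factor of a graded space. Then $V\subset W$ or $V\perp W$.
\end{lem}
\begin{proof}
Suppose not. Then $V\cap W=V\cap W^\perp=0$ by Lemma \ref{lem:meet}. Let $P$ and $Q$ be the projections onto $V$ and $W$. Let $F$ be a sum of finitely many $V^\lambda$, and put $E:=F+QF$. Both projections preserve the grading. So $PE=F$, and the finite-dimensional space $E$ is invariant under $P$ and $Q$.

We claim that no nonzero $z\in PE\cup(1-P)E$ belongs to $W\cup W^\perp$. For $z\in PE$ this is our assumption. If $z\in(1-P)E$, then $z=(1-P)Qv$ for some $v\in F$, and
\[
\|z\|^2=\ip z{Qv}=\ip{Qz}v.
\]
Since $z\perp V$, this vanishes when $Qz=z$ or $Qz=0$. The claim follows. By compactness, there is $c<1$ such that $\|Qz\|,\|z-Qz\|\le c\|z\|$ for all $z\in PE\cup(1-P)E$.

Take $f\in F$. Split it by \eqref{eq:split} using $Q$, split each of the pieces using $P$, and repeat. After $m$ rounds we have $\varphi(f)=\prod_i\varphi(f_i)$, where
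\[
f_i\in E,\qquad\sum_i\|f_i\|^2=\|f\|^2,\qquad\|f_i\|\le c^m\|f\|.
\]
By \eqref{eq:clt}, $\varphi(f)=e^{-\|f\|^2/2}$. By density this holds for all $f\in V$. So $V$ is Gaussian, a contradiction.
\end{proof}

By Lemma \ref{lem:dich}, every non-Gaussian prime occurs in every decomposition given by Lemma \ref{lem:exist}. Therefore $H_X$ is the independent orthogonal sum of all its non-Gaussian primes and of a Gaussian factor, which we denote by $G_X$.

\begin{dfn}[Multiplicity]
An \emph{isomorphism} of primes is a surjective linear isometry that preserves the grading and the law of every element. For an isomorphism class $\fp$ of non-Gaussian primes, let $N_X(\fp)$ be the number of primes of $H_X$ in $\fp$.
\end{dfn}

For each $\lambda$, only finitely many non-Gaussian primes $V$ of $H_X$ have $V^\lambda\ne0$. In particular, $N_X(\fp)$ is finite.

\section{Cartesian powers via limits of transport plans}\label{sec:power}

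We now turn to Theorem \ref{thm:power}. Let $X$ and $Y$ have finite $2p$-th moments. Throughout this section we fix positive integers $n=n_k$ and plans $\pi=\pi_k\in\Pi(m_{X^n},m_{Y^n})$ with $\dis\pi_k\to0$. We usually suppress $k$. All limits are taken as $k\to\infty$, and $o(n)$ denotes a quantity whose ratio to $n_k$ tends to zero. The sequence $n_k$ may be bounded.

For $V\subset H_X$, write $V(x_i):=\{f(x_i)\mid f\in V\}\subset L^2(\pi)$, and similarly for $Y$. Let $P_i$ and $Q_j$ be the projections onto $H_X(x_i)$ and $H_Y(y_j)$. Let $A$ and $B$ be the operators on $L^2(\pi)$ with kernels $a$ and $b$, and put $D:=A-B$. Proposition \ref{prop:lin} says that $\|D\|_\HS^2=o(n)$.

The operator $A$ acts as $K_X$ on each of the orthogonal spaces $H_X(x_i)$ and vanishes on the orthogonal complement of their sum. For $\lambda\neq0$, its $\lambda$-eigenspace is $\cE_X^\lambda:=\bigoplus_iH_X^\lambda(x_i)$. Define $\cE_Y^\lambda$ in the same way. The spectrum of $A$ lies in a set that is independent of $k$ and can accumulate only at $0$. Hence there is $C_\lambda$, independent of $k$, such that
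\begin{equation}\label{eq:gap}
\dist(g,\cE_X^\lambda)\le C_\lambda\|(A-\lambda)g\|=C_\lambda\|Dg\|\quad\text{for }g\in\cE_Y^\lambda.
\end{equation}
The same holds with $X$ and $Y$ exchanged.

We discard a few coordinates. Choose positive numbers $\eta=\eta_k\to0$ with $\|D\|_\HS^2\le\eta^4n$, and put
\begin{gather*}
I:=\{i\mid\|DP_i\|\le\eta\},\qquad A_I:=\sum_{i\in I}AP_i,\\
J:=\{j\mid\|DQ_j\|+\|(A-A_I)Q_j\|\le\sqrt\eta\}.
\end{gather*}
Since $\sum_i\|DP_i\|^2\le\|D\|_\HS^2$, we have $n-|I|\le\eta^2n$. Thus $\|A-A_I\|_\HS^2\le\eta^2n\|k_X\|_2^2$. Summing over $j$ in the same way gives $n-|J|=o(n)$.

\begin{lem}\label{lem:limit}
Let $i=i_k\in I$ and $j=j_k\in J$. Suppose that, along a subsequence, the law of $(x_i,y_j)$ converges weakly to $\rho\in\Pi(m_X,m_Y)$. Regard $H_X$ and $H_Y$ as subspaces of $L^2(\rho)$. Then $H:=\overline{H_X+H_Y}$ is a graded space with $H^\lambda=H_X^\lambda+H_Y^\lambda$, and both $H_X$ and $H_Y$ are factors of $H$.
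\end{lem}
\begin{proof}
For $f\in H_X^\lambda$ and $g\in H_Y^{\lambda'}$ we have
\[
(\lambda-\lambda')\ip{f(x_i)}{g(y_j)}=\ip{D(f(x_i))}{g(y_j)}\to0.
\]
So the spaces $H^\lambda$ are mutually orthogonal in $L^2(\rho)$. It remains to prove independence.

Let $f\in H_X$ be a finite sum of eigenfunctions. Since $\|DP_i\|\to0$, the counterpart of \eqref{eq:gap} gives
\[
f(x_i)=\sum_{m=1}^ng_m(y_m)+o(1)\quad\text{in }L^2(\pi),
\]
where the $g_m$ lie in a fixed bounded subset of a finite-dimensional subspace of $H_Y$. Passing to a further subsequence, we may assume that $g_j$ converges to some $g\in H_Y$. Up to $o(1)$, the difference $f(x_i)-g(y_j)$ is then a function of $(y_m)_{m\ne j}$, and such a function is independent of $y_j$.

Taking limits of characteristic functions, we see that $f-g$ is independent of $H_Y$ under $\rho$. It has mean zero, so it is the projection of $f$ onto $H\ominus H_Y$. Such projections are dense in $H\ominus H_Y$. Hence \eqref{eq:split} holds for $H_Y$. The same argument applies to $H_X$, because $\|DQ_j\|\to0$.
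\end{proof}

The key step is the next lemma. It finds each non-Gaussian prime of a typical coordinate of $Y^n$ inside a single coordinate of $X^n$.

\begin{lem}\label{lem:match}
Let $V$ be a non-Gaussian prime of $H_Y$, let $F\subset V$ be a finite-dimensional subspace, and let $\ep>0$. For all large $k$ and all $j\in J$, there are an index $i$, a prime $V'$ of $H_X$ and an isomorphism $U\colon V\to V'$ such that
\[
\|g(y_j)-(Ug)(x_i)\|_{L^2(\pi)}\le\ep\|g\|\quad\text{for all }g\in F.
\]
\end{lem}
\begin{proof}
Suppose that this fails for $j=j_k\in J$ along a subsequence. By density, $V$ contains a non-Gaussian element $g_0$ that is a finite sum of eigenfunctions. Let $E$ be the sum of the spaces $H_X^\lambda$ over the eigenvalues occurring in $g_0$. We have $\|(A_I-B)Q_j\|\to0$. The argument for \eqref{eq:gap}, applied to $A_I$, gives
\[
g_0(y_j)=\sum_{i\in I}f_i(x_i)+o(1)\quad\text{in }L^2(\pi),
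\]
where $f_i(x_i)$ is the projection of $g_0(y_j)$ onto $E(x_i)$.

The summands are independent. If $\max_i\|f_i\|$ tended to zero, then $g_0$ would be Gaussian by \eqref{eq:clt}. So, along a further subsequence, there are $i=i_k\in I$ such that $f_i$ converges to some $f\ne0$ in $E$ and the law of $(x_i,y_j)$ converges to some $\rho$. Then
\[
\ip f{g_0}_{L^2(\rho)}=\lim\|f_i\|^2>0.
\]

By Lemma \ref{lem:limit}, $V$ is a prime of $H$ and $H_X$ is a factor of $H$. They are not orthogonal, so Lemma \ref{lem:dich} gives $V\subset H_X$ in $L^2(\rho)$. Thus $V$ coincides in $L^2(\rho)$ with a prime $V'$ of $H_X$. This identification is an isomorphism $U\colon V\to V'$ satisfying $g(y)=(Ug)(x)$ $\rho$-a.e. Hence $\|g(y_j)-(Ug)(x_i)\|\to0$ for each $g\in V$. The convergence is uniform on the unit ball of $F$, which contradicts the choice of $j$.
\end{proof}

Let $\cN_X\subset L^2(\pi)$ be the closed sum of the spaces $V(x_i)$, over all $i$ and all non-Gaussian primes $V$ of $H_X$. Put $\cG_X:=\bigoplus_iG_X(x_i)$. Then $\cE_X^\lambda=\cN_X^\lambda\oplus\cG_X^\lambda$. We use the same notation for $Y$.

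\begin{lem}\label{lem:nonGauss}
We have $N_X(\fp)=N_Y(\fp)$ for every $\fp$. There are surjective linear isometries $U=U_k\colon\cN_Y\to\cN_X$, preserving the grading and the law of every element, such that
\[
\|(1-U)|_{\cN_Y^\lambda}\|_\HS^2=o(n)\quad\text{for every }\lambda\ne0.
\]
\end{lem}
\begin{proof}
Fix $\fp$ with $N_Y(\fp)>0$ and $0<\ep<1/2$. Fix a finite set $\Lambda$ of eigenvalues such that $F_V:=\bigoplus_{\lambda\in\Lambda}V^\lambda$ is nonzero for $V\in\fp$. Apply Lemma \ref{lem:match} with $F=F_V$ to the finitely many primes $V\in\fp$ of $H_Y$. For large $k$ we obtain an assignment $(j,V)\mapsto(i,V')$, defined for $j\in J$.

This assignment is injective. Indeed, suppose that two different pairs are sent to $(i,V')$, and take a unit vector $e\in F_{V'}$. Then $e(x_i)$ is within $\ep$ of two orthogonal unit vectors, which is impossible. Hence $|J|N_Y(\fp)\le nN_X(\fp)$, and so $N_Y(\fp)\le N_X(\fp)$. Repeating the whole argument with $X$ and $Y$ exchanged gives equality.

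We can therefore extend the assignment to a bijection between the two sets of $nN_X(\fp)$ pairs. On the $o(n)$ added pairs we choose arbitrary isomorphisms. For each class $\fp$, we let $\Lambda$ exhaust the eigenvalues and $\ep$ tend to zero sufficiently slowly as $k\to\infty$. For the finitely many $k$ not covered, we use any bijection and any isomorphisms.

Let $U$ be the direct sum of all the chosen isomorphisms. It preserves laws, because the summands are mutually independent on each side. The estimate holds because only finitely many classes contribute to a given $\lambda$.
\end{proof}

\begin{lem}\label{lem:Gauss}
For every $\lambda\ne0$ we have $\dim G_X^\lambda=\dim G_Y^\lambda$. There are surjective linear isometries $U^\lambda=U_k^\lambda\colon\cG_Y^\lambda\to\cG_X^\lambda$ such that $\|(1-U^\lambda)|_{\cG_Y^\lambda}\|_\HS^2=o(n)$.
\end{lem}
\begin{proof}
Let $(g_q)$ and $(e_r)$ be orthonormal bases of $\cG_Y^\lambda$ and $\cN_Y^\lambda$. By \eqref{eq:gap}, $\sum_q\dist(g_q,\cE_X^\lambda)^2=o(n)$. With $U$ as in Lemma \ref{lem:nonGauss}, the vectors $Ue_r$ form an orthonormal basis of $\cN_X^\lambda$, and
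\[
\sum_{q,r}\ip{g_q}{Ue_r}^2=\sum_{q,r}\ip{g_q}{Ue_r-e_r}^2\le\sum_r\|Ue_r-e_r\|^2=o(n).
\]
So the orthogonal projection $T\colon\cG_Y^\lambda\to\cG_X^\lambda$ satisfies $\|T\|_\HS^2=n\dim G_Y^\lambda-o(n)$. This implies $\dim G_Y^\lambda\le\dim G_X^\lambda$, and equality follows by symmetry.

Let $s_q\in[0,1]$ be the singular values of $T$. Write $T=U^\lambda|T|$ with a surjective isometry $U^\lambda$. Then
\[
\|(1-U^\lambda)|_{\cG_Y^\lambda}\|_\HS^2=2\sum_q(1-s_q)\le2\sum_q(1-s_q^2)=o(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:power}}]
(1) By Theorem \ref{thm:Nkj}, there is a sequence $(n_k,\pi_k)$ as above. By Lemmas \ref{lem:nonGauss} and \ref{lem:Gauss}, $H_X$ and $H_Y$ have the same non-Gaussian primes with the same multiplicities, and $\dim G_X^\lambda=\dim G_Y^\lambda$ for all $\lambda$. A linear isometry between Gaussian spaces preserves laws. By independence, there is a map $H_Y\to H_X$ as in Lemma \ref{lem:unitary}. So $X$ and $Y$ are mm-isomorphic.

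(2) Arguing by contradiction, it suffices to find, for any sequence $(n_k,\pi_k)$ as above, mm-isomorphisms $\Phi=\Phi_k$ for which the integral in (2) tends to zero. The maps in Lemmas \ref{lem:nonGauss} and \ref{lem:Gauss} together form a surjective isometry $H_{Y^n}\to H_{X^n}$ that preserves the grading and laws. By Lemma \ref{lem:unitary}, it is the composition with an mm-isomorphism $\Phi\colon X^n\to Y^n$.

Let $\sigma_k\in\Pi(m_Y,m_Y)$ be the average over $j$ of the laws of $(\Phi(x)_j,y_j)$ under $\pi$. Let $g\in H_Y^\lambda$ be a unit vector. The vectors $g(y_j)$ are orthonormal in $\cE_Y^\lambda$, so the Hilbert--Schmidt estimates give
\[
\int|g(y)-g(y')|^2\,d\sigma_k=\frac1n\sum_{j=1}^n\|g(\Phi(x)_j)-g(y_j)\|_{L^2(\pi)}^2\to0.
\]
Countably many eigenfunctions separate the points of $Y$. Hence every weak limit of $\sigma_k$ is concentrated on the diagonal. The function $d_Y^p$ is uniformly integrable over $\Pi(m_Y,m_Y)$. We conclude that
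\[
\int d_{Y^n}(\Phi(x),y)^p\,d\pi=\int d_Y^p\,d\sigma_k\to0.\qedhere
\]
\end{proof}

\section{Log-concave measures via Gaussian couplings}\label{sec:convex}

This section is devoted to Theorem \ref{thm:convex}. Here $x$ is a random vector with isotropic log-concave law $\mu$ on $\R^n$. The letters $g,g'$ denote standard Gaussian vectors in $\R^n$, and $C$ denotes universal constants. We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|_1$ for the trace norm of a matrix.

For a square-integrable random vector $v$ and an independent $g$, put
\[
\mmse_v(t):=\E\bigl|v-\E[v\mid\sqrt t\,v+g]\bigr|^2.
\]
The formula of Guo, Shamai and Verd\'u \cite{GSV} states that
\begin{equation}\label{eq:immse}
I(v;\sqrt t\,v+g)=\frac12\int_0^t\mmse_v(s)\,ds.
\end{equation}
We use the following two deep results.

\begin{thm}[Klartag--Lehec \cite{KL}, Guan \cite{Guan}]\label{thm:KL}
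Every isotropic log-concave random vector $x$ in $\R^n$ satisfies
\begin{enumerate}
\item $h(x)\ge-Cn$,
\item $\mmse_x(t)\ge(1-Ct)n$ for all $t>0$.
\end{enumerate}
\end{thm}

Part (1) is the slicing theorem in the form \cite[(3) and (6)]{KL}. For (2), let $A_t$ be the conditional covariance of $x$ given $\sqrt t\,x+g$, so that $\mmse_x(t)=\E\tr A_t$. By \cite[(10)]{KL}, the derivative of this function is $-\E\tr A_t^2$. Guan's bound \cite[Lemma 2.3]{KL} is $\E\tr A_t^2\le Cn$.

We need three lemmas. The first provides a Gaussian vector that is correlated with $x$ in every direction.

\begin{lem}\label{lem:knothe}
There is a universal constant $c_0>0$ such that some coupling of $x$ and $g$ satisfies $\E[xg^T]=c_0\,\mathrm{Id}$.
\end{lem}
\begin{proof}
The matrices $\E[xg^T]$ of all couplings form a compact convex set. By separation, it suffices to find, for each matrix $Q$, a coupling with $\E\ip x{Qg}\ge c_0\|Q\|_1$. Applying orthogonal maps to $x$ and $g$ separately, we may assume that $Q$ is diagonal with entries $q_1\ge\dots\ge q_n\ge0$.

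We use the Knothe coupling. Thus $x_i=T_i(g_i)$, where the increasing map $T_i$ depends on $x_1,\dots,x_{i-1}$ and sends the standard Gaussian law to the conditional law of $x_i$. This conditional law is log-concave, so $T_i$ is of class $C^1$. Gaussian integration by parts, Jensen's inequality and a change of variables give
\[
\E[x_ig_i]=\E T_i'(g_i)\ge\exp\E\log T_i'(g_i)=\frac{\exp h(x_i\mid x_1,\dots,x_{i-1})}{\sqrt{2\pi e}}.
\]
The marginal $(x_1,\dots,x_m)$ is isotropic and log-concave. By the arithmetic-geometric mean inequality, the chain rule for entropy and Theorem \ref{thm:KL}(1),
\[
\sum_{i=1}^m\E[x_ig_i]\ge\frac m{\sqrt{2\pi e}}\exp\frac{h(x_1,\dots,x_m)}m\ge c_0m
\]
for all $m\le n$. Summation by parts yields $\sum_iq_i\E[x_ig_i]\ge c_0\sum_iq_i$.
\end{proof}

The second lemma is a variant of Sudakov's minoration in terms of information.

\begin{lem}\label{lem:sudakov}
Let $v$ be a square-integrable random vector such that $\E\ip vg\le\beta n$ for every coupling of $v$ with a standard Gaussian vector. Put $w:=v+g$, with $g$ independent of $v$. Then
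\[
\E|v-\E[v\mid w]|^2\le\beta n,\qquad I(v;w)\le\beta n.
\]
\end{lem}
\begin{proof}
Put $w_s:=\sqrt s\,v+g$, and let $v'$ be a conditionally independent copy of $v$ given $w_s$. Since $v'$ has the law of $v$, the assumption gives
\[
\beta n\ge\E\ip{v'}g=\E\ip{v'}{w_s}-\sqrt s\,\E\ip{v'}v=\sqrt s\,\mmse_v(s).
\]
Taking $s=1$ proves the first inequality, and \eqref{eq:immse} proves the second.
\end{proof}

The third lemma says that a small amount of information hardly moves the barycenter of $\mu$.

\begin{lem}\label{lem:bary}
If $\beta>0$ and a random vector $w$ satisfies $I(x;w)\le\beta n$, then $\E|\E[x\mid w]|^2\le C\sqrt\beta\,n$.
\end{lem}
\begin{proof}
Put $\xi:=\sqrt t\,x+g$, with $g$ independent of $(x,w)$. By \eqref{eq:immse} and Theorem \ref{thm:KL}(2), $I(x;\xi)\ge(t-Ct^2)n/2$. On the other hand, applying \eqref{eq:immse} conditionally on $w$, we have
\[
I(x;\xi)\le I(x;w)+I(x;\xi\mid w)\le\beta n+\frac t2\bigl(n-\E|\E[x\mid w]|^2\bigr).
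\]
Hence $\E|\E[x\mid w]|^2\le(2\beta/t+Ct)n$. Take $t=\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:convex}}]
We may assume that $\delta<1/2$. Let $(x,y)$ have law $\pi$. Choose a closed set $S$ with $\dis S<\delta$ and $\pi(S)>1-\delta$. By Chebyshev's inequality, there is $(x_*,y_*)\in S$ with $|x_*|\le2\sqrt n$. Put $\tilde y:=y$ if $(x,y)\in S$ and $\tilde y:=y_*$ otherwise. Put $z:=\tilde y-\E\tilde y$.

We have $|\tilde y-y_*|\le|x|+3\sqrt n$. By log-concavity $\E|x|^4\le Cn^2$, and hence $\E|z|^4\le Cn^2$. We apply Lemma \ref{lem:self} with $p=2$ to $|x-x'|/\sqrt n$ and $|z-z'|/\sqrt n$. Comparing a given self-coupling with the independent one, we obtain
\begin{equation}\label{eq:inner}
|\E\ip x{x'}-\E\ip z{z'}|\le C\sqrt\delta\,n\quad\text{for every self-coupling of }\pi.
\end{equation}

\emph{Step 1: linearization.} Let $(x,y,g)$ and $(x',y',g')$ be any two couplings of $\pi$ with the standard Gaussian measure. Put $M:=\E[xg^T]$ and $N:=\E[zg^T]$, and define $M'$ and $N'$ in the same way. We claim that
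\begin{equation}\label{eq:trace}
\|M^TM'-N^TN'\|_1\le C\delta^{1/4}n.
\end{equation}
Let $R$ be an orthogonal matrix and let $0<t<1$. Take $(g,g')$ jointly Gaussian with $\E[g'g^T]=tR$. Given this pair, sample $(x,y)$ from its conditional law given $g$. Independently, sample $(x',y')$ from its conditional law given $g'$. This defines a self-coupling of $\pi$.

The Hermite expansion of $\E[x\mid g]$ has no constant term, and its linear term is $Mg$. Conditioning a function of $g'$ on $g$ multiplies its Hermite component of degree $m$ by $t^m$ and composes it with $R$. Therefore
\[
|\E\ip x{x'}-t\tr(M^TM'R)|\le t^2n.
\]
In the same way, $|\E\ip z{z'}-t\tr(N^TN'R)|\le Ct^2n$. By \eqref{eq:inner},
\[
\tr\bigl((M^TM'-N^TN')R\bigr)\le C(\sqrt\delta/t+t)n.
\]
Taking $t=\delta^{1/4}$ and maximizing over $R$ proves \eqref{eq:trace}.

\emph{Step 2: the choice of the isometry.} By Lemma \ref{lem:knothe} and the gluing lemma, we can choose the first coupling so that $M=c_0\,\mathrm{Id}$. Write $N=U|N|$ with $U$ orthogonal, and let $s_i$ be the singular values of $N$. We apply \eqref{eq:trace} with the second coupling equal to the first and get
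\[
\|N-c_0U\|_\HS^2=\sum_i(s_i-c_0)^2\le\sum_i|s_i^2-c_0^2|\le C\delta^{1/4}n.
\]
Put $v:=x-U^Tz$, and now let the second coupling be arbitrary. Bessel's inequality gives $\|N'\|_\HS^2\le\E|z|^2\le Cn$. Hence
\[
c_0\,\E\ip{v'}{g'}=\tr(c_0M'-N^TN')+\tr\bigl((N-c_0U)^TN'\bigr)\le C\delta^{1/8}n.
\]
By the gluing lemma, every coupling of $v$ with a standard Gaussian vector arises in this way. So $v$ satisfies the assumption of Lemma \ref{lem:sudakov} with $\beta=C\delta^{1/8}$.

\emph{Step 3: the error is small.} Put $w:=v+g$, where $g$ is now independent of $(x,y)$. By the data processing inequality and Lemma \ref{lem:sudakov}, we have $I(x;w)\le I(v;w)\le\beta n$. Lemma \ref{lem:bary} gives
\[
\E|\E[x\mid w]|^2\le C\delta^{1/16}n.
\]
We apply \eqref{eq:inner} to two conditionally independent copies of $(x,y)$ given $w$. This yields the same bound for $\E|\E[z\mid w]|^2$, and hence for $\E|\E[v\mid w]|^2$. Using Lemma \ref{lem:sudakov} once more, we obtain
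\[
\E|v|^2=\E|v-\E[v\mid w]|^2+\E|\E[v\mid w]|^2\le C\delta^{1/16}n.
\]
Put $\Phi(x):=Ux+\E\tilde y$. On $S$ we have $|y-\Phi(x)|=|v|$. Therefore
\[
\pi(|y-\Phi(x)|>\ep\sqrt n)\le\delta+C\delta^{1/16}\ep^{-2}.
\]
This is at most $\ep$ when $\ep$ is a sufficiently large universal multiple of $\delta^{1/48}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The box topology and Cartesian powers}

For bounded spaces, one of the two spaces in Theorem \ref{thm:power}(1) may be allowed to vary.

\begin{cor}
Let $1\le p<\infty$, and let $X,Y_1,Y_2,\dots$ be mm-spaces of uniformly bounded diameter. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $\square(X,Y_k)\to0$.
\item $\sup_n\square(X^n,Y_k^n)\to0$.
\item $\inf_n\square(X^n,Y_k^n)\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
After rescaling, all diameters are at most $1$. Suppose that $\square(X,Y_k)<\delta$. Choose a plan $\pi$ and a closed set $S$ with $\dis S<\delta$ and $\pi(S)>1-\delta$. Let $S_n\subset X^n\times Y_k^n$ be the closed set on which $(x_i,y_i)\notin S$ for at most $\sqrt\delta\,n$ indices $i$. The inequalities of Markov and Minkowski give
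\[
\pi^{\otimes n}(S_n)\ge1-\sqrt\delta,\qquad\dis S_n\le(\delta^p+2\sqrt\delta)^{1/p}.
\]
So (1) implies (2), and clearly (2) implies (3).

Assume (3), and choose plans $\pi_k$ between $X^{n_k}$ and $Y_k^{n_k}$ with $\dis\pi_k\to0$. We show that $\{Y_k\}$ is $\square$-precompact. By \cite[Theorem 2]{GPW} and the equivalence of $\square$ with the Gromov--Prohorov metric \cite{Loh}, it suffices to prove the following. For each $r\in(0,1)$ there is $\eta\in(0,1)$ such that the set
\[
T_k:=\{y\in Y_k\mid m_{Y_k}(B(y,r))\le\eta\}
\]
has measure at most $r$ for all large $k$. Here $B(y,r)$ is the open ball.

Take a finite Borel partition of $X$ into sets $B_l$ of positive measure such that
\[
\sigma:=\sum_l m_X(B_l)^{-1}\,m_X|_{B_l}\otimes m_X|_{B_l}
\]
satisfies $\int d_X^p\,d\sigma<r^{p+1}/4$. Let $\psi$ be the density of $\sigma$ with respect to $m_X^{\otimes2}$, and put $L:=\Ent(\sigma|m_X^{\otimes2})<\infty$. The measure $\prod_i\psi(x_i,x_i')\cdot\pi_k\otimes\pi_k$ is a self-coupling of $\pi_k$ with relative entropy $n_kL$. Let $\sigma_k$ be the average over $j$ of the laws of $(y_j,y_j')$ under this measure.

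Relative entropy decreases under maps, is superadditive when the reference measure is a product, and is convex. Hence $\Ent(\sigma_k|m_{Y_k}^{\otimes2})\le L$. By Lemma \ref{lem:self}, $\int d_{Y_k}^p\,d\sigma_k<r^{p+1}/2$ for large $k$. The set
\[
E_k:=\{(y,y')\mid y\in T_k,\ d_{Y_k}(y,y')<r\}
\]
has $m_{Y_k}^{\otimes2}$-measure at most $\eta$. Applying \eqref{eq:entropy} to $\log(1/\eta)1_{E_k}$, we get
\[
m_{Y_k}(T_k)\le\sigma_k(E_k)+\sigma_k(d_{Y_k}\ge r)\le\frac{L+\log2}{\log(1/\eta)}+\frac r2.
\]
This is at most $r$ for small $\eta$, which proves precompactness.

Let $Y$ be any subsequential limit of $Y_k$. It has diameter at most $1$. The implication from (1) to (2) and the triangle inequality give $\inf_n\square(X^n,Y^n)=0$. By Theorem \ref{thm:power}, $Y$ is mm-isomorphic to $X$. This proves (1).
\end{proof}

\subsection{Box distance and Prohorov distance}

Here $\R^n$ carries the metric $|x-x'|/\sqrt n$, and $\dP$ is the corresponding Prohorov metric. We write $\square(\mu,\nu)$ for the box distance between $(\R^n,\mu)$ and $(\R^n,\nu)$.

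\begin{cor}
There is a universal constant $C$ such that, for every isotropic log-concave measure $\mu$ and every Borel probability measure $\nu$ on $\R^n$,
\[
\tfrac12\,\square(\mu,\nu)\le\inf_\Phi\dP(\Phi_*\mu,\nu)\le C\,\square(\mu,\nu)^{1/48},
\]
where $\Phi$ ranges over the Euclidean isometries of $\R^n$.
\end{cor}
\begin{proof}
The first inequality is the general bound $\square\le2\dP$ (see \cite{Shioya}). The conclusion of Theorem \ref{thm:convex} implies $\dP(\Phi_*\mu,\nu)\le C\delta^{1/48}$. Applying it to an optimal plan gives the second inequality.
\end{proof}

\begin{ex}\label{ex:JL}
Isotropy alone is not enough. The uniform measure $\mu_n$ on the $2n$ points $\pm\sqrt n\,e_i$ has mean zero and identity covariance. By the Johnson--Lindenstrauss lemma, these points can be mapped with distortion $o(1)$ into a subspace of dimension $\lceil\sqrt n\,\rceil$. The image measure $\nu_n$ satisfies $\square(\mu_n,\nu_n)\to0$.

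Every isometric image of $\nu_n$ is supported in a linear subspace $E$ of dimension at most $\lceil\sqrt n\,\rceil+1$. The projection $P_E$ onto $E$ satisfies $\int|P_Ex|^2\,d\mu_n=\dim E=o(n)$. So all but $o(1)$ of the mass of $\mu_n$ lies at normalized distance $1-o(1)$ from $E$. It follows that $\inf_\Phi\dP(\Phi_*\mu_n,\nu_n)\to1$.
\end{ex}

\begin{thebibliography}{99}

\bibitem{ABK} H. Adams, M. Blumstein and L. Kassab, \emph{Multidimensional scaling on metric measure spaces}, Rocky Mountain J. Math. \textbf{50} (2020), 397--413.

\bibitem{ATV} P. Alestalo, D. A. Trotsenko and J. V\"ais\"al\"a, \emph{Isometric approximation}, Israel J. Math. \textbf{125} (2001), 61--82.

\bibitem{Benj} I. Benjamini, \emph{The uniform Gromov Hausdorff gap problem for approximating spheres by finite homogeneous spaces}, arXiv:2608.01156.

\bibitem{EM} S. N. Evans and I. Molchanov, \emph{The semigroup of metric measure spaces and its infinitely divisible probability measures}, Trans. Amer. Math. Soc. \textbf{369} (2017), 1797--1834.

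\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor, \emph{Boolean functions whose Fourier transform is concentrated on the first two levels}, Adv. in Appl. Math. \textbf{29} (2002), 427--437.

\bibitem{Funano} K. Funano, \emph{Estimates of Gromov's box distance}, arXiv:0706.3086.

\bibitem{GO} S. G. Ghurye and I. Olkin, \emph{A characterization of the multivariate normal distribution}, Ann. Math. Statist. \textbf{33} (1962), 533--541.

\bibitem{GPW} A. Greven, P. Pfaffelhuber and A. Winter, \emph{Convergence in distribution of random metric measure spaces ($\Lambda$-coalescent measure trees)}, Probab. Theory Related Fields \textbf{145} (2009), 285--322.

\bibitem{Gmv} M. Gromov, \emph{Metric structures for Riemannian and non-Riemannian spaces}, Modern Birkh\"auser Classics, Birkh\"auser, Boston, 2007.

\bibitem{Guan} Q. Guan, \emph{A note on Bourgain's slicing problem}, arXiv:2412.09075.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005), 1261--1282.

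\bibitem{GT} H. W. Gutch and F. J. Theis, \emph{Uniqueness of linear factorizations into independent subspaces}, J. Multivariate Anal. \textbf{112} (2012), 48--62.

\bibitem{Ishiki} Y. Ishiki, \emph{Cancellation and uniqueness of finite roots for products of compact metric spaces}, arXiv:2612.05613.

\bibitem{Kalton} N. J. Kalton, \emph{A remark on quasi-isometries}, Proc. Amer. Math. Soc. \textbf{131} (2003), 1225--1231.

\bibitem{Kaz} D. Kazukawa, \emph{Concentration of product spaces}, arXiv:1909.11910.

\bibitem{KL} B. Klartag and J. Lehec, \emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. \textbf{35} (2025); numbering as in arXiv:2412.15044.

\bibitem{Loh} W. L\"ohr, \emph{Equivalence of Gromov-Prohorov- and Gromov's $\underline\square_\lambda$-metric on the space of metric measure spaces}, Electron. Commun. Probab. \textbf{18} (2013), no.~17.

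\bibitem{Mat} E. Matou\v skov\'a, \emph{Almost isometries of balls}, J. Funct. Anal. \textbf{190} (2002), 507--525.

\bibitem{Memoli} F. M\'emoli, \emph{Gromov--Hausdorff distances in Euclidean spaces}, IEEE Conference on Computer Vision and Pattern Recognition Workshops, 2008.

\bibitem{Nkj} H. Nakajima, \emph{Box distance and observable distance via optimal transport}, arXiv preprint, April 2022.

\bibitem{Shioya} T. Shioya, \emph{Metric measure geometry}, IRMA Lectures in Mathematics and Theoretical Physics, vol.~25, EMS Publishing House, Z\"urich, 2016.

\end{thebibliography}
\end{document}
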